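# A MEMORY THRESHOLD AT $n^{1-1/b}$ FOR CROSS-EPOCH MOMENTUM UNDER RESHUFFLED MINI-BATCHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mini-batch training revisits the same $n$ samples in every epoch, so an optimizer that remembers earlier epochs might cancel part of the gradient noise. We ask how much it has to remember. We study smooth non-convex finite sums of bounded variance, reshuffled in every epoch into batches of size $b\ge2$, with one gradient evaluation per batch.

Consider any method whose iterates are linear combinations of gradients, with arbitrary adaptive coefficients and unlimited memory inside an epoch. If it carries at most $c\,n^{1-1/b}/\log^2n$ vectors between epochs, then in the worst case it gains at most a factor $O(\log n)$ over the better of the standard rates of SGD and full-batch gradient descent. For every fixed $b$ the exponent is sharp. A two-level method with $O(K^{3/b}n^{1-1/b})$ vectors improves on gradient descent by a factor $K$, up to a logarithm, as long as $K$ is at most of order $n^{1/4}$ and at most the iteration count of gradient descent. For arbitrary nonlinear gradient-based optimizers we prove a barrier with the same exponent, measured in bits, when the noise is sufficiently large and $n$ is large relative to that iteration count.

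## 1 INTRODUCTION

Large models are trained on mini-batches. In each epoch the data are shuffled and cut into batches, and the optimizer receives one averaged gradient per batch. These gradients are noisy, but the noise comes from the same samples every time. In principle, what is learned about it in one epoch can be subtracted in the next.

The Cascade Momentum paper (Anonymous) argues that ordinary momentum misses this opportunity, because its buffer forgets an epoch within a few steps. It adds an outer buffer, updated once per epoch, with the aim of suppressing noise at almost no cost in memory. This raises a question that goes beyond any one update rule: **how much state must cross an epoch boundary before it improves the rate of convergence, and how does the answer depend on the batch size?**

We answer this question for smooth non-convex objectives under random reshuffling, with one gradient evaluation per batch. Let $T=L\Delta/\epsilon^2$, where $L$ is the smoothness, $\Delta$ the initial gap and $\epsilon$ the target gradient norm. Full-batch gradient descent needs $O(T)$ epochs. SGD with independent samples of variance $\sigma^2\ge\epsilon^2$ needs the equivalent of $O(T\sigma^2/(n\epsilon^2))$ epochs. Our contributions are as follows.

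- **Below the threshold, cross-epoch momentum gains at most a logarithm.** Let $b\ge2$. A method that stays in the span of its gradients and carries at most $c\,n^{1-1/b}/\log^2n$ vectors between epochs needs $\Omega\big(T/(\log n+n\epsilon^2/\sigma^2)\big)$ epochs in the worst case (Theorem 1). This holds at every noise level.

- **Nonlinear compression meets the same exponent.** Any optimizer that sees only gradients and carries at most $c\,n^{1-1/b}/(bT^2)$ bits between epochs needs $\Omega(T/\log n)$ epochs (Theorem 2). Here $b\ge2$, the dimension $d$ is at least of order $T\log(nT)$, and $\sigma/\epsilon\ge(nd)^{Cb}$.

- **Above the threshold, memory helps polynomially.** For $40K^4\le n/b$, a two-level method with $O(K^{3/b}n^{1-1/b})$ buffers needs $O\big((1+T/K)\,b\log(2+n\sigma/\epsilon)\big)$ epochs (Theorem 3). It recovers individual sample gradients although it only observes batch averages.

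Up to logarithms, the threshold is thus $\sqrt n$ vectors for $b=2$, and one vector per training sample once $b\ge\log n$.

## 2 RELATED WORK

Upper bounds for shuffling with momentum appear in Tran et al. (2021) and Qiu et al. (2024). The reshuffling lower bounds of Safran & Shamir (2020) and Cha et al. (2023) concern SGD itself. The general finite-sum lower bound of Fang et al. (2018), proved under average smoothness, amounts to $T/\sqrt n$ epochs and involves neither memory nor batch size. The exponent $1-1/b$ is known in communication complexity from the Boolean hidden hypermatching problem (Gavinsky et al., 2007; Verbin & Yu, 2011). We know of no earlier result that identifies it as a memory threshold in optimization. Appendix A gives a fuller discussion.

## 3 METHOD

### 3.1 PROBLEM STATEMENT AND MOTIVATION

We seek $\theta\in\mathbb R^d$ with $\|\nabla f(\theta)\|\le\epsilon$, where
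$$f(\theta)=\frac1n\sum_{i=1}^nf_i(\theta),\qquad n=wb,\quad w\ge2 .$$
Each epoch draws a fresh uniform permutation and cuts it into batches $\mathcal B=(B_1,\dots,B_w)$ of size $b$. At step $t$ the optimizer chooses a point $\theta_t$ and receives
$$g_t=\frac1b\sum_{i\in B_t}\nabla f_i(\theta_t).$$

To see what memory can do, let $f_i(\theta)=f(\theta)+\langle\xi_i,\theta\rangle$ with $\sum_i\xi_i=0$. If the batches never changed, one epoch at $\theta=0$ would reveal the noise of each batch. Storing $m$ of these vectors would then give $m$ exact gradients in every later epoch. The same works under reshuffling when $b=1$.

Batching and reshuffling together defeat this scheme. Even if the noise of $m$ individual samples is known, a batch is noise-free only when all its members are among them. An epoch contains about $w(m/n)^b$ such batches, which is less than one until $m\approx n^{1-1/b}$. The lower bounds show that more elaborate uses of memory do not avoid this obstacle. The upper bound must first extract individual gradients from batch averages.

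### 3.2 PROPOSED ALGORITHM

The outer level of our algorithm keeps one buffer for each of $m$ tracked samples. Each buffer is a weighted sum of batch gradients, with weights chosen so that the other samples cancel geometrically over the epochs. The inner level uses the buffers as control variates. Let $\Pi$ be the projection of $\mathbb R^n$ that averages coordinates within each batch of the current epoch.

---

**Algorithm 1:** One round of the tracking cascade

1. **Input:** anchor $\theta_0$ and integers $m,E,K$.
2. Draw a uniform $m$-subset $\mathcal I\subset[n]$. For $i\in\mathcal I$, set $v_i=0\in\mathbb R^d$ and $r_i=e_i\in\mathbb R^n$.
3. **Outer level.** For $E$ epochs, query every batch at $\theta_0$ and update
$$v_i\leftarrow v_i+\sum_{t=1}^w\langle r_i,\mathbf 1_{B_t}\rangle g_t,\qquad r_i\leftarrow r_i-\Pi r_i,\qquad \bar v\leftarrow\frac1w\sum_{t=1}^wg_t .$$
4. **Inner level.** In one further epoch, call a batch *clean* if it lies in $\mathcal I$. If fewer than $K^3$ batches are clean, the round fails and $\theta_1=\dots=\theta_K=\theta_0$.
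5. Otherwise, for $k=0,\dots,K-1$, query the next $K^2$ clean batches at $\theta_k$. Let $\hat g_k$ be the average over them of $g_t-\frac1b\sum_{i\in B_t}v_i+\bar v$, and set $\theta_{k+1}=\theta_k-\hat g_k/(2L)$.
6. **Return** $\theta_K$ as the next anchor.

---

The coefficients $r_i$ depend only on sample indices. The gradient-dependent state that crosses an epoch boundary consists of $m+2$ vectors.

## 4 THEORETICAL ANALYSIS

### 4.1 ASSUMPTIONS AND NOTATIONS

The letters $c,C$ denote positive absolute constants, which may change between occurrences.

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2.** *For all $\theta$, $\frac1n\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma^2$.*

We use two models of cross-epoch memory. In both, memory and computation inside an epoch are unlimited. The optimizer may be randomized. It knows its random seed and the permutations of the current and earlier epochs, but not future permutations.

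**Definition 1.** *An **$m$-buffer method** starts each epoch with a subspace $V\subset\mathbb R^d$ of dimension at most $m$, initially $\{0\}$. Every query, the output, and the subspace for the next epoch lie in the span of $V$ and the gradients received so far in the current epoch. Its choices may depend on full knowledge of $f_1,\dots,f_n$.*

Started at the origin, heavy ball, Nesterov momentum and Cascade Momentum are 2-buffer methods under any schedule. Deeper cascades, Lookahead, L-BFGS and partial gradient tables are also covered.

**Definition 2.** *An **$S$-bit optimizer** accesses the objective only through the gradients $g_t$ and may query arbitrary points. At the end of an epoch it writes $S$ bits. All its other gradient-dependent state, including the iterate, is then erased.*

This covers finite-precision implementations of Adam and of matrix preconditioners.

### 4.2 LOWER BOUND FOR MOMENTUM BUFFERS

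The proof of the first theorem is in Appendix C.

**Theorem 1.** *Let $b\ge2$, $T\ge C$, $\sigma>0$ and*
$$1\le m\le c\,n^{1-1/b}/\log^2n .$$
*There is a finite sum in dimension $n+O(T)$, satisfying Assumptions 1 and 2, with the following property. Every $m$-buffer method that runs for at most*
$$\frac{cT}{\log n+n\epsilon^2/\sigma^2}$$
*whole epochs outputs a point with $\|\nabla f\|>\epsilon$ with probability at least $1/2$.*

**Corollary 1.** *If in addition $\sigma^2\ge n\epsilon^2$, then full-batch gradient descent is optimal among $m$-buffer methods up to a factor $O(\log n)$.*

Indeed, gradient descent is a 1-buffer method that needs $O(T)$ epochs. The components in Theorem 1 differ only by linear terms. By Section 3.1, the same instance admits a speedup of order $\min\{m,w,T\}$ if the batches are kept fixed.

### 4.3 LOWER BOUND FOR ARBITRARY OPTIMIZERS

A general optimizer could store quantized gradients, or hashes of them, instead of linear combinations. Appendix D treats this case.

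**Theorem 2.** *Let $b\ge2$, $T\ge C$, $d\ge CT\log(nT)$, $\sigma\ge(nd)^{Cb}\epsilon$ and*
$$1\le S\le\frac{c\,n^{1-1/b}}{bT^2}.$$
*For every $S$-bit optimizer on $\mathbb R^d$ that runs for at most $cT/\log n$ epochs, there is a finite sum satisfying Assumptions 1 and 2 on which its output has $\|\nabla f\|>\epsilon$ with probability at least $1/2$.*

For fixed $b$ and $T=n^{o(1)}$, one can take $d=n^{o(1)}$ and noise polynomial in $n$. The theorem then applies to optimizers with $n^{1-1/b-o(1)}$ bits per parameter.

### 4.4 CONVERGENCE ANALYSIS OF THE TRACKING CASCADE

The proof of the upper bound is in Appendix E.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $b\ge1$, and let $K\ge1$ be an integer with $40K^4\le w$. Set*
$$m=\min\Big\{n,\ b+\big\lceil n(40K^3/w)^{1/b}\big\rceil\Big\},\qquad E=\big\lceil2b\log(2+40n^2\sigma^2/\epsilon^2)\big\rceil .$$
*Choose a round uniformly among the first $\lceil80T/K\rceil$, and an index $k$ uniformly in $\{0,\dots,K-1\}$. Run Algorithm 1 from the origin and output $\theta_k$ of the chosen round. Then $\|\nabla f(\theta_k)\|\le\epsilon$ with probability at least $4/5$. The method uses*
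$$O\big(K^{3/b}n^{1-1/b}\big)\ \text{buffers}\qquad\text{and}\qquad O\big((1+T/K)\,b\log(2+n\sigma/\epsilon)\big)\ \text{epochs}.$$

Theorems 1 and 3 together locate the threshold.

**Corollary 2.** *Fix $b\ge2$ and $a\in(0,1)$. Let $n\to\infty$ with $T\ge C$ and $n\le\sigma^2/\epsilon^2\le n^{O(1)}$. The optimal worst-case number of epochs for methods with $n^a$ buffers and success probability $4/5$ is*
$$\Omega(T/\log n)\quad\text{if }a<1-\tfrac1b,\qquad O\big((1+Tn^{-a'})\log n\big)\quad\text{if }a>1-\tfrac1b,$$
*where $a'=\min\{(ab-b+1)/3,\ 1/4\}>0$ in the second case.*

## 5 CONCLUSION

The loss of cross-epoch information that motivated Cascade Momentum is unavoidable on worst-case smooth non-convex problems with reshuffled mini-batches. For each fixed $b\ge2$, about $n^{1-1/b}$ buffers are needed before memory gives a polynomial gain, and any larger power of $n$ suffices in the regime of Corollary 2. This does not preclude constant-factor benefits of momentum, or larger ones on structured problems.

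Two questions remain open. We have not determined the optimal speedup above the threshold. We also do not know whether Theorem 2 holds without its noise requirement and its polynomial dependence on $T$.

## A RELATED WORK

Reshuffled SGD with $b=1$ needs $O(T+T\sigma/(\epsilon\sqrt n))$ epochs (Mishchenko et al., 2020). Tran et al. (2021) obtain a bound of the same type with an epoch-level momentum. Variance reduction removes the dependence on $\sigma$, either by evaluating a sample twice (Johnson & Zhang, 2013; Fang et al., 2018) or by storing individual gradients (Defazio et al., 2014). Our oracle provides neither directly. The outer level of Algorithm 1 is a block Kaczmarz iteration on coefficients. It is related to the Jacobian sketching of Gower et al. (2021), but stores only $m$ columns. The inner level and its analysis follow non-convex SVRG (Reddi et al., 2016).

The memory lower bounds of Marsden et al. (2022) and Menart et al. (2026) concern nonsmooth convex problems with exact oracles. Their thresholds are powers of the dimension, whereas ours is a power of the dataset size.

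Verbin & Yu (2011), extending Gavinsky et al. (2007), show that about $n^{1-1/b}$ bits of a message are needed to learn anything useful about the parities of a random partition into $b$-sets. Lemma B.5 is an analogue for real sums and adaptive shifts. A different argument is needed because the message can change the law of real sums substantially. We show that this law nevertheless stays smooth.

Our chain function and its random rotation follow Carmon et al. (2020) and Arjevani et al. (2023). Lemma B.2 removes rows of large leverage, in the spirit of Cohen et al. (2015). Lemma B.4 adapts Marchaud's inequality from approximation theory, and Lemma B.5 uses the conditioning argument of Raghavendra & Tan (2012).

## B PROOF OF PRELIMINARY LEMMAS

We use two published results.

**Matrix Chernoff bound** (Tropp, 2011). Let $X_k$ be a finite adapted sequence of $D\times D$ matrices with $0\preceq X_k\preceq RI$. Put $Y=\sum_kX_k$ and $W=\sum_k\mathbb E_{k-1}X_k$. For $\alpha>0$, each of the events
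$$\{\lambda_{\max}(W)\le\alpha,\ \lambda_{\max}(Y)\ge2\alpha\},\qquad\{\lambda_{\min}(W)\ge\alpha,\ \lambda_{\min}(Y)\le\alpha/2\}$$
has probability at most $De^{-\alpha/(8R)}$.

**Geometric Brascamp–Lieb inequality, entropy form** (Barthe, 1998; Carlen & Cordero-Erausquin, 2009). Let $\gamma$ be the standard Gaussian on a Euclidean space. Let $P$ be a random orthogonal projection with finitely many values and $\mathbb EP=\alpha I$. Then every law $\mu$ satisfies
$$\mathbb E\,\mathrm{KL}(P\mu\,\|\,P\gamma)\le\alpha\,\mathrm{KL}(\mu\,\|\,\gamma).\tag{1}$$

### B.1 THE CHAIN

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\Phi(s)=2\pi+4\arctan s$, and define
$$G(y)=-\sum_{j=1}^J\Psi(y_{j-1})\Phi(y_j),\qquad y\in\mathbb R^J,\quad y_0=1 .$$

**Lemma B.1.** *We have $|G|\le CJ$, $|\partial_jG|\le C$ and $\|\nabla^2G\|\le C$. If $y_J<1$, then $y_j+\partial_jG(y)\le-1$ for some $j$.*

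*Proof.* The factors and their first two derivatives are bounded, and the Hessian is tridiagonal. For the first $j$ with $y_j<1$ we have $\partial_jG\le-\Phi'(y_j)$. The claim follows since $\Phi'>0$ everywhere and $\Phi'\ge2$ on $[-1,1]$. $\square$

Both lower bounds use the following rescaling. Suppose the components are $\ell$-smooth and their average has initial gap at most $CJ$, with $\ell$ absolute. Replace each component $f_i$ by
$$\theta\mapsto\frac{4\ell\epsilon^2}{L}f_i\Big(\frac{L\theta}{2\ell\epsilon}\Big).$$
This multiplies gradients by $2\epsilon$ and gives Assumption 1 for $J=\lfloor cT\rfloor$. It therefore suffices to keep the unscaled gradient norm at least $1$, with unscaled variance at most $\sigma^2/(4\epsilon^2)$.

### B.2 A FIXED SUBSPACE AND A RANDOM PARTITION

**Lemma B.2.** *Let $b,m$ be as in Theorem 1. Let $V\subset\mathbb R^n$ be a fixed subspace of dimension at most $m+1$ that contains $\mathbf 1$. There are integers $\ell_t\in[0,b]$, depending on the permutation, such that for all $a\in\mathbb R^w$,*
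$$\min_{\bar a\in\mathbb R}\sum_t\ell_t(a_t-\bar a)^2\le C\operatorname{dist}\Big(\sum_ta_t\mathbf 1_{B_t},V\Big)^2.\tag{2}$$
*Moreover, $\mathbb E\,\#\{t:\ell_t=0\}\le3$ and $\mathbb E\sum_{t:\ell_t>0}1/\ell_t\le4w/b$.*

*Proof.* The hypothesis on $m$ forces $n$ to be large. In Steps 1 and 2 we work on a fixed set of $n'\ge n/2$ samples, uniformly cut into batches, and restrict $V$ to these coordinates.

**Step 1: heavy samples.** Put $\lambda=1/(16b)$ and $\beta=1/(C\log n)$, with $C$ large. For a set $\mathcal L$ of samples, define a quadratic form on $V$ by
$$A(v)=\lambda\|v\|^2+\sum_{i\in\mathcal L}v_i^2 .$$
Start with all samples in $\mathcal L$. While $v_i^2>\beta A(v)$ for some $i\in\mathcal L$ and $v\in V$, remove $i$. Call the removed samples *heavy* and the others *light*.

Each removal multiplies $\det A$ by less than $1-\beta$, and the eigenvalues of $A$ stay in $[\lambda,1+\lambda]$. The number of heavy samples is therefore at most
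$$(m+1)\beta^{-1}\log(1+16b)\le n^{1-1/b}/32 .$$
Their proportion is at most $w^{-1/b}/16$.

**Step 2: light samples vary within batches.** Work on $V_0=\{v\in V:\sum_{\mathcal L}v_i=0\}$, in a basis in which $A$ is the identity. Fix $p=\lfloor n'/100\rfloor$ disjoint pairs of positions, each inside a batch. Reveal their occupants $(i_k,j_k)$ in order.

Each occupant $i$ is uniform on at least $n'/2$ samples. The forms $v_i^2\mathbf 1\{i\in\mathcal L\}$ are at most $\beta A$, and their conditional expectations sum to at most $A/25$. By the matrix Chernoff bound, their sum is at most $A/10$ with probability at least $1-1/(2n)$.

On this event, consider the set $\mathcal L'$ of unrevealed light samples at any stage, and let $\bar v$ be the mean of $v$ over it. We have $|\mathcal L'|\ge n'/2$. Since $\sum_{\mathcal L}v_i=0$, Cauchy–Schwarz gives
$$\sum_{\mathcal L'}(v_i-\bar v)^2\ge\sum_{\mathcal L}v_i^2-2\sum_{\mathcal L\setminus\mathcal L'}v_i^2\ge\tfrac45A(v)-\lambda\|v\|^2 .$$
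Hence the forms
$$X_k(v)=(v_{i_k}-v_{j_k})^2\,\mathbf 1\{i_k,j_k\in\mathcal L\}+\lambda\|v\|^2/n'$$
have conditional expectations at least $4A/(5n')$, which sum to at least $A/200$. Also $X_k\le5\beta A$. A second application of the matrix Chernoff bound shows that, with overall probability at least $1-1/n$,
$$\|v_{\mathcal L}\|^2\le400\sum_k(v_{i_k}-v_{j_k})^2+4\lambda\|v\|^2\qquad\text{for all }v\in V_0.\tag{3}$$

Suppose that (3) holds and every batch has a light member. Let $x$ be constant on batches. Write its projection on $V$ as $v+\bar a\mathbf 1$ with $v\in V_0$, and put $x'=x-\bar a\mathbf 1$ and $e=\|x'-v\|$. Then $\sum_k(v_{i_k}-v_{j_k})^2\le2e^2$ and $\|x'\|\le\sqrt b\,\|x'_{\mathcal L}\|$. Therefore
$$\|x'_{\mathcal L}\|\le e+29e+2\sqrt\lambda\,(\|x'\|+e)\le31e+\tfrac12\|x'_{\mathcal L}\| .$$
This is (2), with $\ell_t$ the number of light members of $B_t$.

**Step 3: entirely heavy batches.** If some batch has no light member, delete it and repeat Step 1 on the remaining samples. To analyze this process, form a deterministic tree of depth $\lfloor w/2\rfloor$. A node is a sequence of deleted $b$-sets. Its children append one $b$-subset of its heavy set. Call a node *realized* if all its sets are batches.

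Given that a node is realized, the remaining samples are uniformly cut into batches. Its expected number of realized children is thus at most $w(w^{-1/b}/16)^b\le1/4$. So the expected number of realized nodes at depth $k$ is at most $4^{-k}$, and their expected total is at most $4/3$.

Declare failure if a node of maximal depth is realized, or if (3) fails at a realized node. This has probability at most $1/w+4/(3n)$. On failure, set all $\ell_t=0$.

Otherwise, follow realized children until there is none. Set $\ell_t=0$ for the deleted batches, and let $\ell_t$ count the light members of each other batch at the final node. Deleting coordinates only decreases distances, so (2) holds. The expected number of zero weights is at most $1/3+1+4/3\le3$.

Finally, given that a node is realized, a remaining batch has at least $b/2$ heavy members with probability at most $2^b16^{-b/2}=2^{-b}$. Summing over all nodes gives
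$$\mathbb E\sum_{t:\ell_t>0}1/\ell_t\le\tfrac43w\,(2/b+2^{-b})\le4w/b.\qquad\square$$

### B.3 A SHORT MESSAGE AND A RANDOM PARTITION

In this subsection $b\ge2$, and $\xi_1,\dots,\xi_n$ are standard Gaussian vectors in $\mathbb R^d$ conditioned to sum to zero. The message $M$ is a function of $\xi$ with at most $2^S$ values. The permutation is independent of $\xi$, and $Z_t=\sum_{i\in B_t}\xi_i$.

For $2\le r\le w$, let $R$ be the union of the last $r$ batches, and let $\mathcal G=(B_t,Z_t)_{t\le w-r}$. We first show that observing most of an epoch cannot concentrate the message on the remaining samples.

**Lemma B.3.** *The mutual information satisfies $I(\xi_R;M\mid\mathcal G)\le2rS/w$.*

*Proof.* Call the left side $I_R$. Let $D_t=(\xi_i-Z_t/b)_{i\in B_t}$, and let "late" refer to $t>w-r$. The way $R$ is cut into batches is independent of $(\xi,M)$ given $\mathcal G$. The chain rule therefore gives
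$$I_R=I(Z_{\rm late};M\mid\mathcal G,\mathcal B)+I(D_{\rm late};M\mid Z,\mathcal B).$$

Given $\mathcal G$, the centered vector $\xi_R$ is standard Gaussian on the zero-sum subspace. The late sums are equivalent to its projection on the batch-constant vectors. By symmetry, this projection has mean $\frac{r-1}{rb-1}I$. By (1), the first term is at most $I_R/b$.

Given the unordered partition and its sums, the within-batch deviations are standard Gaussian on their subspace. The late batches form a uniform $r$-subset of all batches. By (1), the second term is at most $rS/w$. Thus $I_R\le I_R/b+rS/w$. $\square$

Write $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ for the Hellinger distance. We use data processing, convexity of $H^2$, and the inequalities
$$H^2\le\min\{\mathrm{KL},\|\mu-\nu\|_1\},\qquad H^2\le\int\frac{(\mu-\nu)^2}{\mu+\nu}\le2H^2 .$$
Let $\tau_v$ be translation by $v$, and put $h_\mu(s)=\sup_{\|v\|\le s}H(\mu,\tau_v\mu)$. The next lemma says that sensitivities to translation multiply under convolution.

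**Lemma B.4.** *Let $\mu=\mu_1*\dots*\mu_b$ be a convolution of probability densities on $\mathbb R^d$. For $s>0$ and integers $j\ge0$,*
$$h_\mu(sC^{-bj})^2\le2^{1-j}+C^b\prod_{i=1}^bh_{\mu_i}(s)^2 .$$

*Proof.* Put $A=2^{b+1}(b+3)$, $N=4A$, $h=h_\mu(s)$ and $P=\prod_ih_{\mu_i}(s)$. Fix $\|v\|\le s/N$, and define
$$\tau=\tau_v,\qquad\mathsf K=\frac1N\sum_{l=0}^{N-1}\tau^l,\qquad\varphi=\frac{\mu-\tau\mu}{\mu+\tau\mu}\in[-1,1].$$
For $0\le l\le(b+1)N$,
$$\big\|\varphi\sqrt{\tau^l\mu}\big\|_2\le\|\varphi\sqrt\mu\|_2+H(\mu,\tau^l\mu)\le(b+3)h.\tag{4}$$
We bound $H(\mu,\tau\mu)^2\le\int\varphi\,(1-\tau)\mu$ through the identity
$$1-\tau=(1-\tau)(1-\mathsf K)^b+\frac{1-\tau^N}{N}\sum_{l=0}^{b-1}(1-\mathsf K)^l.\tag{5}$$

Let $\rho=(1-\mathsf K)^b\mu$ and $\nu=(1+\mathsf K)^b\mu$. These are the convolutions of the functions $\mu_i-\mathsf K\mu_i$ and $\mu_i+\mathsf K\mu_i$, respectively. Cauchy–Schwarz inside the convolution gives
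$$\int\frac{\rho^2}{\nu}\le\prod_i\int\frac{(\mu_i-\mathsf K\mu_i)^2}{\mu_i+\mathsf K\mu_i}\le2^bP^2 .$$
Both $2^{-b}\nu$ and $2^{-b}\tau\nu$ are averages of the translates in (4). By Cauchy–Schwarz, the first term of (5) contributes at most $APh$.

The sum in the second term is a combination of translations $\tau^l$, with $l\le(b-1)N$ and total absolute weight at most $2^b$. By (4) and Cauchy–Schwarz,
$$\Big|\int\varphi\,\tau^l(\mu-\tau^N\mu)\Big|\le2(b+3)h^2 .$$
This term therefore contributes at most $Ah^2/N=h^2/4$. Altogether,
$$h_\mu(s/N)^2\le APh+h^2/4\le h_\mu(s)^2/2+A^2P^2 .$$
Iterate, using $h_\mu^2\le2$ and the fact that $P$ is nondecreasing in $s$. $\square$

**Lemma B.5.** *Let $0<\eta<1$, $1\le S\le\eta^2n^{1-1/b}/b$ and $p=\lfloor r/2\rfloor$. For $w-r<t\le w-r+p$, let $s_t$ be a function of $(M,\mathcal B,Z_1,\dots,Z_{t-1})$ with $\|s_t\|\le(nd)^{-Cb}$. Replacing these $Z_t$ by $Z_t+s_t$ changes the law of $(M,\mathcal B,Z_1,\dots,Z_{w-r+p})$ by at most $C\eta$ in $H^2$.*

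*Proof.* We may assume that $\eta$ is below a small constant. Put $\delta=S/n$ and $N=rb$. The hypothesis gives $b\delta\le\eta^2n^{-1/b}$ and $\eta\ge1/n$.

**Step 1: a product prior.** Set aside the last sample of the permutation, and call the other $N-1$ samples of $R$ the *pool*. Given $\mathcal G$ and the pool, their covariance in each coordinate is $I-\mathbf 1\mathbf 1^\top/N\succeq I/N$. With auxiliary randomness we can thus write
$$\xi_{\rm pool}=N^{-1/2}X+X',$$
where $X$ is standard Gaussian and independent of $X'$.

Condition on $M$, $\mathcal G$, the pool and $X'$, and let $\mu$ be the resulting law of $X$. The order of the pool remains uniform and independent of $X$. By Lemma B.3,
$$\mathbb E\,\mathrm{KL}(\mu\|\gamma)\le2N\delta .$$
It suffices to bound the expected $H^2$, given also the order, caused by shifting the first $p$ batch sums of $X$ by $\sqrt Ns_t$.

**Step 2: truncation.** If $r<1/\eta$, let $\mu'=\gamma$. Then $\mathbb EH(\mu,\mu')^2\le2rb\delta\le2\eta$.

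Otherwise put $\Lambda=2+N\delta/\eta$ and $\rho=d\mu/d\gamma$. The integrand in
$$\mathrm{KL}(\mu\|\gamma)=\int(\rho\log\rho-\rho+1)\,d\gamma$$
is nonnegative. Hence the set $\{\log\rho>\Lambda-1\}$ has expected $\mu$-mass at most $2N\delta/(\Lambda-2)=2\eta$. Remove this mass and add the same mass distributed as $\gamma$. The resulting law $\mu'$ satisfies
$$d\mu'/d\gamma\le e^\Lambda,\qquad\mathbb EH(\mu,\mu')^2\le4\eta .$$
By the triangle inequality, it now suffices to treat a fixed $\mu'$.

**Step 3: shifting one batch.** Given the order, let $\psi^2$ be the Lebesgue density of the first $p$ batch sums under $\mu'$. Let $\tau_{t,v}$ translate the $t$-th sum by $v$. We claim that, for $s_0=n^{-Cb}$, every $t\le p$ and every fixed $\|v\|\le s_0$,
$$\mathbb E\|\psi-\tau_{t,v}\psi\|_2^2\le C\eta/r.\tag{6}$$
If $\mu'=\gamma$, the left side is at most $s_0^2$, so we may assume $r\ge1/\eta\ge8$.

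Reveal the indices and values of the first $k\le3N/4$ samples of the pool. Let $\mathcal D_k$ be the divergence of the conditional law of the other samples from the standard Gaussian. Let $\kappa_{k,i}$ be the divergences of its one-sample marginals, and $\bar\kappa_k$ their average. At least $N/8$ samples remain, so superadditivity gives $\bar\kappa_k\le8\mathcal D_k/N$.

The chain rule gives $\mathbb E\mathcal D_k\le\Lambda$. Moreover, $\mathcal D_k\le\Lambda+\log(1/\rho_k)$, where $\rho_k$ is the density of the revealed values relative to the Gaussian. Since $\Pr(\rho_k<e^{-x})\le e^{-x}$,
$$(\mathbb E\mathcal D_k^b)^{1/b}\le\Lambda+b.\tag{7}$$

By convexity and exchangeability, $u_k=\mathbb E\bar\kappa_k$ is nondecreasing in $k$. It is at most $8\Lambda/N$. After $l$ batches have been revealed, let $\mathcal C_l$ be the divergence of the joint law of the next batch from the product of its marginals. The chain rule gives
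$$\mathbb E\mathcal C_l=\sum_{i=0}^{b-1}(u_{lb+i}-u_{lb})\le b\,(u_{(l+1)b}-u_{lb}).$$
These bounds telescope. Hence some $l\in[p,p+r/8]$ has $\mathbb E\mathcal C_l\le64\Lambda/r^2$.

Fix this $l$, and let $\nu$ be the conditional law of the next batch sum, given also its indices. It is within $\sqrt{\mathcal C_l}$ in Hellinger distance of the convolution of the $b$ marginals $\mu_i$. Comparing each marginal with the Gaussian gives
$$h_{\mu_i}(1/n)^2\le8\kappa_{lb,i}+n^{-2}.$$
Apply Lemma B.4 with $s=1/n$ and $j=1+\lceil2\log_2n\rceil$. The batch is a uniform subset of the remaining samples. By Maclaurin's inequality, the product in that lemma has conditional expectation at most $(8\bar\kappa_{lb}+n^{-2})^b$. With (7) we obtain
$$\mathbb E\,h_\nu(s_0)^2\le\frac{C\Lambda}{r^2}+\frac C{n^2}+\Big(\frac Cr\Big)^b+\Big(\frac{C\delta}\eta\Big)^b\le\frac{C\eta}r .$$
The last step uses $\Lambda/r\le3\eta$, $b\ge2$ and $(\delta/\eta)^b\le\eta^b/n$.

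The revealed values determine at least $p-1$ other batch sums. Data processing and exchangeability of the batches now give (6).

**Step 4: shifting all batches adaptively.** For arbitrary $v$, the triangle inequality extends (6) with an extra factor $(1+\|v\|/s_0)^2$. Average over $v\sim\mathcal N(0,s_0^2I/d)$. For any frequency with $\|\omega_t\|>\sqrt d/s_0$,
$$\mathbb E_v\big|e^{i\langle\omega_t,v\rangle}-1\big|^2\ge2(1-e^{-1/2}).$$
By Plancherel's theorem, the part of $\psi$ at these frequencies has expected squared norm at most $C\eta/r$.

Let $\tilde\psi$ be the projection of $\psi$ on the frequencies with $\|\omega_t\|\le\sqrt d/s_0$ for all $t$. Summing over $t$ gives
$$\mathbb E\|\psi-\tilde\psi\|_2^2\le C\eta .$$

Each shift depends only on earlier sums. The map $\Gamma$ that applies all shifts is therefore a bijection preserving Lebesgue measure, and the shifted density is $\psi^2\circ\Gamma^{-1}$. The map $\Gamma^{-1}$ moves each coordinate by at most $s'=\sqrt n\,(nd)^{-Cb}$.

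The function $\tilde\psi$ is entire and satisfies $\|\partial^\alpha\tilde\psi\|_2\le(\sqrt d/s_0)^{|\alpha|}$. Its Taylor series gives
$$\|\tilde\psi\circ\Gamma^{-1}-\tilde\psi\|_2\le\exp\big(pd^{3/2}s'/s_0\big)-1\le1/n,$$
provided the constant in the bound on $\|s_t\|$ is large enough. Thus
$$\|\psi\circ\Gamma^{-1}-\psi\|_2\le2\|\psi-\tilde\psi\|_2+1/n .$$
Squaring and taking expectations finishes the proof. $\square$

## C PROOF OF THE LOWER BOUND FOR MOMENTUM BUFFERS

*Proof of Theorem 1.* **The instance.** Write $x=(y,z)\in\mathbb R^J\times\mathbb R^n$, and let $u_1,\dots,u_J$ be the coordinate vectors of the first factor. For a large constant $\rho$, define
$$D(y)=4\sum_{j=1}^J\Psi(y_{j-1})\,y_j\Big(1-\Psi\Big(8\sum_{l\ge j}y_l^2\Big)\Big),\qquad\chi(z)=\Psi\Big(\frac{\|z\|}{2\rho}\Big),$$
$$F(x)=\tfrac12\|x\|^2+G(y)+\chi(z)D(y),\qquad f_i(x)=F(x)+\varsigma\langle e_i-\mathbf 1/n,z\rangle,$$
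where $\varsigma=\sigma/(2\epsilon)$. The average of the components is $F$, and their variance is at most $\varsigma^2$.

The $j$-th term of $D$ is supported where $y_{j-1}\ge1/2$ and $\sum_{l\ge j}y_l^2\le1/8$. These supports are disjoint, so $D$, $\nabla D$ and $\nabla^2D$ are bounded by absolute constants. Hence $F$ is $C$-smooth, with initial gap at most $CJ$.

If $y_J=0$, then $\|\nabla F(x)\|\ge1$. For $\|z\|\le\rho$ this is Lemma B.1. For $\|z\|>\rho$ it follows from $\|\nabla_zF\|\ge\rho-C/\rho$.

**The frontier.** We maintain an index $j$, initially $0$, such that every available vector has $y_l=0$ for $l>j$. At such a point $\partial_{y_l}F=0$ for $l>j+1$, and
$$\partial_{y_{j+1}}F=-4\Psi(y_j)(1-\chi(z)).$$
Say that a query *advances* if $|y_j|>1/2$ and $\|z\|<2\rho$. Increase $j$ by one at the start of every epoch, and also just before answering each advancing query. Stop counting when $j$ reaches $J$.

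When a query is answered, it is thus not advancing for the current $j$. Consequently
$$\nabla F(x)\in\alpha u_j+\operatorname{span}(x,u_1,\dots,u_{j-1})\qquad\text{with }|\alpha|\le C.\tag{8}$$
To see this, recall that the partial derivatives of $G$ and $D$ are bounded. The remaining term $D\nabla\chi$ is a bounded multiple of $(0,z)=x-(y,0)$. It vanishes unless $\|z\|<2\rho$, and then $|y_j|\le1/2$.

**Counting advances.** Condition on the history before an epoch. Let $V_z$ be the $z$-projection of the carried subspace, and apply Lemma B.2 to $V_z+\mathbb R\mathbf 1$. The noise of batch $t$ is
$$\zeta_t=\varsigma(\mathbf 1_{B_t}/b-\mathbf 1/n).$$

Consider an advance from $j$. Let $I$ be the interval of batches answered while the frontier was $j$. Different advances have disjoint intervals. By (8) and induction, the advancing query lies in
$$\operatorname{span}(u_1,\dots,u_{j-1})+V_z+\operatorname{span}\{\zeta_t:t<\min I\}+\operatorname{span}\{\alpha_tu_j+\zeta_t:t\in I\},$$
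where $|\alpha_t|\le C$. Let $a_t$ be the coefficients of the batches in such a representation, with $a_t=0$ for $t>\max I$. Since $|y_j|>1/2$ and $\|z\|<2\rho$, inequality (2) gives some $\bar a$ with
$$\sum_{t\in I}|a_t|\ge c,\qquad\sum_t\ell_t(a_t-\bar a)^2\le Cb^2/\varsigma^2.\tag{9}$$

There are three kinds of intervals.

1. The interval contains a batch with $\ell_t=0$. The expected number of these is at most $3$.
2. It satisfies $\sum_{t\in I}\ell_t>\sum_{t>\max I}\ell_t$. Each such interval more than halves the remaining total weight, so there are at most $1+\log_2n$.
3. Neither holds. Since $a_t=0$ after $I$,
$$\sum_{t\in I}\ell_ta_t^2\le2\sum_{t\in I}\ell_t(a_t-\bar a)^2+2\bar a^2\sum_{t>\max I}\ell_t\le Cb^2/\varsigma^2 .$$
By (9) and Cauchy–Schwarz, $\sum_{t\in I}1/\ell_t\ge c\varsigma^2/b^2$. By Lemma B.2, the expected number of these intervals is at most $Cwb/\varsigma^2=Cn/\varsigma^2$.

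The frontier therefore gains at most $C(\log n+n/\varsigma^2)$ per epoch in expectation. By Markov's inequality, after the stated number of epochs it is below $J$ with probability at least $1/2$. In that case the output has $y_J=0$. The rescaling in Section B.1 finishes the proof. $\square$

## D PROOF OF THE LOWER BOUND FOR ARBITRARY OPTIMIZERS

*Proof of Theorem 2.* **The instance.** Let $U=(u_1,\dots,u_J)$ be a uniformly random orthonormal frame in $\mathbb R^d$. Independently, draw $\xi$ as in Section B.3. For $\rho=C_1\sqrt J$ and $\varsigma=(nd)^{C_2b}$, with large constants $C_1,C_2$, define
$$F(x)=\tfrac12\|x\|^2+\Big(1-\Psi\Big(\frac{\|x\|}{2\rho}\Big)\Big)G(U^\top x),\qquad f_i(x)=F(x)+\varsigma\langle\xi_i,x\rangle .$$

By Lemma B.1, $F$ is $C$-smooth, has initial gap at most $CJ$, and satisfies $\|\nabla F(x)-x\|\le C\sqrt J$ with $C$ independent of $C_1$. Hence $\|\nabla F(x)\|\ge1$ whenever $\|x\|\ge\rho$ or $\langle u_J,x\rangle<1$.

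With probability at least $9/10$, the variance is at most $10d\varsigma^2\le\sigma^2/(4\epsilon^2)$.

**Phases.** Cut each epoch into phases. When $r\ge2$ batches remain, the next phase consists of $\lfloor r/2\rfloor$ batches. The last batch is a phase by itself. Treat the output as a final phase with one query. Number all phases consecutively. An epoch has $O(\log n)$ phases, so there are at most $J$ in total.

Let $F^{(j)}$ be $F$ with only the first $j$ terms of $G$ retained. It depends only on $u_1,\dots,u_j$. Consider the modified run in which phase $j$ is answered with $F^{(j)}$ in place of $F$.

Call phase $j$ *bad* if one of its queries has $\|x\|<2\rho$ and $\langle u_l,x\rangle>1/2$ for some $l\ge j$. If no phase is bad, the modified run equals the true run and the output has $\|\nabla F\|\ge1$.

**The probability of a bad phase.** Put $\eta=c/J$. Condition on the seed, the earlier epochs' permutations and $u_1,\dots,u_{j-1}$. In the modified run, the state $M$ at the start of the current epoch is then a function of $\xi$ alone. The earlier answers of this epoch are functions of $M$, $\mathcal B$ and the earlier sums $Z_t$.

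An answer in phase $j$ equals
$$x_t+\frac\varsigma b(Z_t+s_t),\qquad s_t=\frac b\varsigma\big(\nabla F^{(j)}(x_t)-x_t\big),\qquad\|s_t\|\le\frac{Cb\sqrt J}\varsigma .$$

Suppose first that these shifts $s_t$ are replaced by zero. The queries of the phase are then independent of $u_j,\dots,u_J$. Each of these vectors is uniform on the unit sphere of a subspace of dimension at least $d-J$. By the spherical cap bound, the phase is bad with probability at most
$$p_0=wJ\exp\Big(-\frac{d-J}{32\rho^2}\Big)\le\eta .$$

Now restore the shifts. A phase with one query is unaffected. For any other phase, Lemma B.5 applies for each fixed $U$, so the law of its queries changes by at most $C\eta$ in $H^2$. For any event, the square roots of its probabilities under two laws differ by at most their Hellinger distance. The phase is therefore bad with probability at most $2p_0+C\eta\le1/(10J)$.

With probability at least $4/5$, no phase is bad and the variance bound holds. Some fixed admissible pair $(U,\xi)$ thus makes the optimizer fail with probability at least $1/2$. Rescaling finishes the proof. $\square$

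## E PROOF OF THE CONVERGENCE OF THE TRACKING CASCADE

*Proof of Theorem 3.* **Outer level.** For the analysis, define $v_i$ and $r_i$ for all $i\in[n]$. They do not depend on $\mathcal I$. The updates preserve the identity
$$\nabla f_i(\theta_0)-v_i=\sum_jr_{ij}\nabla f_j(\theta_0).$$
After one epoch $r_i\perp\mathbf 1$. By Assumption 2, the right side then has squared norm at most $n\sigma^2\|r_i\|^2$.

By symmetry, $\mathbb E\Pi=\frac{w-1}{n-1}I\succeq\frac1{2b}I$ on $\mathbf 1^\perp$. Hence $\mathbb E\|r_i\|^2\le e^{-E/(2b)}$ at the end of the outer level. For $e_*=\max_i\|v_i-\nabla f_i(\theta_0)\|$, this gives
$$\mathbb Ee_*^2\le n^2\sigma^2e^{-E/(2b)}\le\epsilon^2/40 .$$
Also, $\bar v=\nabla f(\theta_0)$ exactly.

**Clean batches.** The number of clean batches has mean
$$q=w\binom mb\Big/\binom nb\ge40K^3 .$$
The events that two given batches are clean are nonpositively correlated, so the variance is at most $q$. By Chebyshev's inequality, a round fails with probability at most $4/q\le1/10$.

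Condition on the anchor, the outer permutations and success. The joint law of $\mathcal I$ and the inner permutation is invariant under relabeling the samples. The first $K^3$ clean batches therefore form a uniformly random sequence of disjoint $b$-sets.

**Inner level.** At step $k$, the vectors $\nabla f_i(\theta_k)-\nabla f_i(\theta_0)$ have norm at most $\rho_k=L\|\theta_k-\theta_0\|$. At most $bK^3$ samples have been used. The mean of these vectors over the unused samples thus differs from their overall mean by at most $2K^3\rho_k/w\le\rho_k/K$.

Given the earlier clean batches, the next $bK^2$ samples form a uniform subset of the unused ones. Their average has variance at most $\rho_k^2/K^2$. Including the error of the buffers, we get
$$\mathbb E\|\hat g_k-\nabla f(\theta_k)\|^2\le\frac{4L^2}{K^2}\,\mathbb E\|\theta_k-\theta_0\|^2+2e_*^2.\tag{10}$$

Smoothness and the step size $1/(2L)$ give
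$$f(\theta_{k+1})\le f(\theta_k)-\frac{\|\nabla f(\theta_k)\|^2}{4L}-\frac L2\|\theta_{k+1}-\theta_k\|^2+\frac{\|\hat g_k-\nabla f(\theta_k)\|^2}{4L}.$$
Sum over $k<K$, insert (10), and use
$$\sum_{k<K}\|\theta_k-\theta_0\|^2\le\frac{K^2}2\sum_{k<K}\|\theta_{k+1}-\theta_k\|^2 .$$
The displacement terms cancel, so a successful round satisfies
$$\sum_{k<K}\mathbb E\|\nabla f(\theta_k)\|^2\le4L\,\mathbb E[f(\theta_0)-f(\theta_K)]+2Ke_*^2 .$$

A failed round leaves the anchor unchanged. Summing over $P=\lceil80T/K\rceil$ rounds, the output $\hat\theta$ satisfies
$$\mathbb E\big[\|\nabla f(\hat\theta)\|^2\,\mathbf 1\{\text{its round succeeds}\}\big]\le\frac{4L\Delta}{PK}+\frac{\epsilon^2}{20}\le\frac{\epsilon^2}{10}.$$
Markov's inequality and the failure bound give $\Pr(\|\nabla f(\hat\theta)\|>\epsilon)\le1/5$.

The method runs for at most $P(E+1)$ epochs. Its number of buffers is
$$m+2\le b+3+(40bK^3)^{1/b}n^{1-1/b}=O\big(K^{3/b}n^{1-1/b}\big).\qquad\square$$
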